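# A Short Convex-Hull Proof for the Clique Problem with Multiple-Choice Constraints under a Cycle-Free Dependency Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a graph whose nodes are partitioned into stable sets, the clique problem with multiple-choice constraints (CPMC) asks for a clique that meets each of these sets. Bärmann, Gemander and Merkert showed that if the dependency graph of the partition is a forest, the convex hull of the solutions is described by the multiple-choice, stable-set and non-negativity constraints. We give a short, elementary proof of this theorem in its full generality. For any non-empty node set, a single leaf of a subforest yields a stable set that meets all maximal cliques within the node set. Applied to the support of a facet-inducing inequality of the clique polytope, this observation identifies the inequality. The proof needs no induction and no theorem on perfect graphs, matchings or flows. It also shows that the graph is strongly perfect whenever the dependency graph is a forest.

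**Keywords:** Clique Problem, Multiple-Choice Constraints, Convex-Hull Description, Strongly Perfect Graph

**Mathematics Subject Classification:** 90C27 - 90C57 - 05C17

## 1 Introduction

The clique problem with multiple-choice constraints (CPMC) models a collection of decisions which have to be pairwise compatible. The alternatives are the nodes of a graph $G=(V,E)$, the alternatives for the $i$-th decision form a stable set $V_i$, and edges join compatible alternatives. A solution is a clique with one node in each $V_i$. The *dependency graph* records the pairs of decisions between which some incompatibility occurs.

Deciding whether a solution exists is NP-complete in general [BGM20]. Polynomial-time solvable cases include staircase compatibility [BGMS18] and series-parallel dependency graphs [BGM+23]. The case of a cycle-free dependency graph, denoted (CPMCF), was introduced by Bärmann, Gemander and Merkert [BGM20] and applied to energy-efficient timetabling. Their main theorem gives a complete linear description of the convex hull of its solutions.

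To our knowledge, two proofs of this theorem have been published. The original one determines the holes of the complement of $G$ and deduces that this complement is alternately colourable. It then invokes Hoàng's theorem that such graphs are perfect [Hoà87], the perfect graph theorem [Lov72] and the polyhedral characterization of perfect graphs [Chv75]. The second proof, due to Bärmann and Schneider [BS21, Section 3.2], is the closest earlier work, as it already avoids perfectness. Following Zuckerberg's method [Zuc16], it represents a fractional point by subsets of the unit interval. These are placed during a traversal of the forest with the help of auxiliary problems, whose feasibility has to be established. A further proof can be assembled from classical results: one treats each pair of dependent subsets by Gale's supply–demand theorem [Gal57] and joins the pieces by Chvátal's theorem on clique cutsets [Chv75], applied to the complement of $G$.

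The proof given here solves no auxiliary problems and has no pieces to join. It writes down one stable set and checks that any clique which avoids this set can be enlarged by a node. Apart from this, it uses only the fact that a full-dimensional polytope is described by its facet-inducing inequalities, each of which is unique up to scaling.

The ingredients have well-known sources. Identifying a facet by showing that all of its vertices satisfy one listed inequality with equality is the method of Lovász's proof of the matching polytope theorem [Lov79]; see [Mah88] for a use in the stable-set setting. Stable sets that meet all maximal cliques define the strongly perfect graphs of Berge and Duchet [BD84]. Leaves of the dependency graph, and stable sets of the shape we use, appear in [BGM20, Algorithm 1 and Definition 4.3], where they serve for optimization and for counting facets. Our contribution is to observe that one such set, taken at a leaf, meets all maximal cliques, and that this suffices for the convex-hull description.

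Section 2 fixes the notation and states the polyhedral fact we need. Section 3 contains the proof and two by-products. Section 4 concludes.

## 2 Problem Definition and Basic Properties

We begin with the definitions, which follow [BGM20]. Throughout, $G=(V,E)$ is a finite simple graph with $V\neq\emptyset$. For $U\subseteq V$, we write $G[U]$ for the induced subgraph, $N(U)$ for the set of nodes with a neighbour in $U$, and $x(U):=\sum_{v\in U}x_v$ for $x\in\mathbb R^V$. The empty set counts as a clique, and "maximal" always refers to inclusion.

**Definition 2.1.** *(Instances and Solutions)* An instance of (CPMC) is a pair $\mathcal I=(G,\mathcal V)$, where $\mathcal V=\{V_1,\dots,V_m\}$ is a partition of $V$ into stable sets of $G$. A *solution* is a clique $C$ of $G$ with $|C\cap V_i|=1$ for all $i$.

**Definition 2.2.** *(Dependency Graph, (CPMCF))* The *dependency graph* $\mathcal G=(\mathcal V,\mathcal E)$ joins two distinct subsets $V_i$ and $V_j$ if and only if some $u\in V_i$ and some $v\in V_j$ are non-adjacent in $G$. If $\mathcal G$ is a forest, then $\mathcal I$ is an instance of (CPMCF), and $P_{CPMCF}(\mathcal I)\subseteq\mathbb R^V$ denotes the convex hull of the incidence vectors of its solutions.

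The only result we take from the literature is the following basic property of polytopes (see [Sch86, Chapter 8]).

**Theorem 2.3.** *Let $K=\operatorname{conv}(X)\subseteq\mathbb R^n$ be full-dimensional, with $X$ finite and $n\ge1$. Then $K$ is the solution set of its facet-inducing inequalities. If $c^\top x\le\gamma$ induces a facet, and a valid inequality $a^\top x\le b$ with $a\neq0$ holds with equality at all points of $X$ on this facet, then the two inequalities are positive multiples of each other.*

## 3 Polyhedral Description and Graph-Theoretic Properties

In this section, we prove the following theorem, which is [BGM20, Theorem 3.1]. It is not assumed that the instance has a solution.

**Theorem 3.1.** *For every instance $\mathcal I=(G,\mathcal V)$ of (CPMCF), the polytope $P_{CPMCF}(\mathcal I)$ consists of exactly those $x\in\mathbb R^V$ which satisfy*

$$x(V_i)=1\qquad(\forall V_i\in\mathcal V),\tag{1a}$$

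$$x(S)\le1\qquad(\forall\text{ stable sets }S\subseteq V),\tag{1b}$$

$$x_v\ge0\qquad(\forall v\in V).\tag{1c}$$

The assumption that $\mathcal G$ is a forest enters only through the next lemma.

**Lemma 3.2.** *Let $(G,\mathcal V)$ be an instance of (CPMCF) and $\emptyset\neq W\subseteq V$. Then some non-empty stable set $S\subseteq W$ meets every maximal clique of $G[W]$.*

*Proof.* The subsets in $\mathcal V$ that meet $W$ induce a forest in $\mathcal G$. Choose $V_i$ of degree at most one in this forest and put $A:=V_i\cap W$. Put $B:=V_j\cap W$ if $V_i$ has a neighbour $V_j$ in this forest, and $B:=\emptyset$ otherwise. By the definition of $\mathcal G$, every node of $A$ is adjacent to every node of $W\setminus(A\cup B)$. As $A$ and $B$ are stable and $A\neq\emptyset$, the set

$$S:=A\cup\bigl(B\setminus N(A)\bigr)\tag{2}$$

is stable and non-empty.

Let $C\subseteq W$ be a clique disjoint from $S$. It has at most one node in $B$, and such a node lies in $N(A)$. Let $u\in A$ be a neighbour of this node, or any node of $A$ if $C\cap B=\emptyset$. All other nodes of $C$ lie in $W\setminus(A\cup B)$ and are therefore adjacent to $u$ as well. Hence $C\cup\{u\}$ is a larger clique of $G[W]$, and $C$ is not maximal. □

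We apply the lemma to the facets of the polytope spanned by all cliques of $G$.

*Proof of Theorem 3.1.* Let $K$ be the convex hull of the incidence vectors of all cliques of $G$. It satisfies (1b) and (1c), and it is full-dimensional because it contains the origin and the unit vectors. Let $c^\top x\le\gamma$ induce a facet of $K$. The cliques on this facet are those of maximum $c$-weight, and we call them *optimal*.

1. If $c_v<0$ for some $v$, then no optimal clique contains $v$. Thus all optimal cliques satisfy $x_v=0$.

2. Otherwise, $c\ge0$ and $W:=\{v\in V\mid c_v>0\}$ is non-empty. Take $S$ from Lemma 3.2. If $C$ is optimal, then $C\cap W$ has the same weight as $C$. It is therefore a maximal clique of $G[W]$, since adding a node of $W$ would increase its weight. So $C$ meets $S$, and all optimal cliques satisfy $x(S)=1$.

By Theorem 2.3, the inequality $c^\top x\le\gamma$ is a positive multiple of $-x_v\le0$ or of $x(S)\le1$. Consequently, $K$ is described by (1b) and (1c).

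Now let $x$ satisfy (1a)–(1c). Then $x\in K$, so $x$ is a convex combination, with positive coefficients, of incidence vectors of cliques. Each of these cliques has at most one node in $V_i$, and $x(V_i)=1$ forces each to have exactly one. They are thus solutions, and $x\in P_{CPMCF}(\mathcal I)$. Conversely, the incidence vector of every solution satisfies (1a)–(1c). □

This completes the proof of the main theorem. Two further statements can be read off from it. A graph is *strongly perfect* if each of its non-empty induced subgraphs has a stable set meeting all maximal cliques of that subgraph. Such graphs form a proper subclass of the perfect graphs [BD84]. Lemma 3.2 therefore strengthens the perfectness result of [BGM20].

**Corollary 3.3.** *If $(G,\mathcal V)$ is an instance of (CPMCF), then $G$ is strongly perfect.*

We also recover the fact, shown in [BGM20, Section 4.1], that only inequalities on pairs of dependent subsets are needed.

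**Corollary 3.4.** *For every instance $\mathcal I$ of (CPMCF), the polytope $P_{CPMCF}(\mathcal I)$ is described by (1a), (1c) and*

$$x(U)\le x\bigl(N(U)\cap V_j\bigr)\qquad(\forall (V_i,V_j)\colon\{V_i,V_j\}\in\mathcal E)\;(\forall U\subseteq V_i).\tag{3}$$

*Proof.* Under (1a), inequality (3) is equivalent to (1b) for the stable set $U\cup(V_j\setminus N(U))$, so it is valid. The proof of Theorem 3.1 needs (1b) only for the sets $S$ in (2). If $B=\emptyset$, then $S\subseteq V_i$, and $x(S)\le1$ follows from (1a) and (1c). Otherwise $S\subseteq A\cup(V_j\setminus N(A))$, and $x(S)\le1$ follows from (1a), (1c) and (3) with $U=A$. □

**Remark 3.5.** For $m=2$, the inequalities (3) are the conditions of the weighted form of Hall's marriage theorem, that is, of the supply–demand theorem for bipartite graphs [Gal57]. In the approach via Gale's and Chvátal's theorems, this case has to be supplied before any pieces can be joined. Here it is obtained together with the general case.

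## 4 Conclusions

We have derived the convex-hull description of (CPMCF) from a single augmentation argument at a leaf of a subforest of the dependency graph. Two choices keep the proof short. Working with all cliques, and imposing the multiple-choice constraints only at the end, gives a full-dimensional polytope whose facet-inducing inequalities are unique up to scaling. Choosing the leaf within the support of such an inequality then makes it unnecessary to look at the rest of the forest.

Unlike the proof in [BS21], the argument does not construct the convex combination that represents a given fractional point. On the other hand, it shows that the graph of every (CPMCF)-instance is strongly perfect.
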